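# Adversarial Regularizers without the Projection Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversarial regularizer is a 1-Lipschitz critic trained to separate clean images from naive reconstructions. Lunz, Öktem and Schönlieb proved that the distance to the data manifold is one optimal critic, provided that projecting the noisy distribution onto the manifold returns the clean distribution exactly. We remove this assumption and determine all optimal critics at low noise. For general integrable noise they converge to a unique limit, and we characterize when this limit is the distance function. In that case, for smooth data and noise, we expand them to all orders in the noise level $\sigma$. For white noise the first correction is an explicit multiple of the negative log-density of the data, with a sharp uniform remainder $O(\sigma^3)$. We also obtain the sharp dependence on the training error, and show that a suitably weighted adversarial regularizer reproduces the maximum a posteriori estimate up to $O(\sigma^4)$.

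## 1 Introduction

A variational reconstruction method is only as good as the prior knowledge stored in its regularization functional. Lunz, Öktem and Schönlieb [1] proposed to learn this functional from unpaired data, as the critic of a Wasserstein generative adversarial network [2]. Their main theorem identifies one optimal critic, the distance $d_{\mathcal M}$ to the data manifold $\mathcal M$.

That theorem rests on an exact identity between the clean and the noisy distribution. As we will see, the identity already fails for weak Gaussian noise whenever the data have a smooth, positive, nonconstant density $\rho$ on $\mathcal M$. The theorem also leaves open what the other optimal critics are, and whether they know anything about $\rho$.

We answer these questions at low noise. For white noise of level $\sigma$ and a smooth manifold of codimension $k$, every optimal critic satisfies, up to an additive constant and uniformly in $x$,
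$$
f(x)=\min_{y\in\mathcal M}\Big(|x-y|-\frac{\sigma}{2c_k}\log\rho(y)\Big)+O(\sigma^3),\qquad c_k=\sqrt2\,\frac{\Gamma(\frac{k+1}2)}{\Gamma(\frac k2)}. \tag{1}
$$

The paper makes four contributions.

1. We find the limit of all nearly optimal critics for possibly singular data manifolds and possibly biased noise. We give a necessary and sufficient condition for this limit to be $d_{\mathcal M}$ (Theorem 1).
2. Under that condition and smoothness assumptions, we expand all optimal critics to every order in $\sigma$ (Theorem 2). This yields (1), with an optimal remainder (Theorem 3).
3. We show that a training error $\varepsilon$ moves the critic by at most order $\sqrt{\varepsilon/\sigma}$, and that this rate is attained (Theorem 4).
4. We find a regularization parameter for which the reconstruction agrees with the maximum a posteriori (MAP) estimate to fourth order (Corollary 1).

In return, we need more regularity of $\mathcal M$ than the weak compactness assumed in [1], and our conclusions are asymptotic in $\sigma$.

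## 2 Background

### 2.1 Adversarial regularization

Images lie in a separable Hilbert space $H$ with norm $|\cdot|$. Given a linear forward operator $A$ and data $g$, one reconstructs by solving
$$
\min_x\ |Ax-g|^2+\lambda f(x). \tag{2}
$$
Let $\mathbb P_r$ be the law of clean images, and let $\mathbb P_n$ be the law of the images obtained by applying a pseudo-inverse to noisy data. The idealized training problem of [1] is
$$
W=\sup_{f\ 1\text{-Lipschitz}}J(f),\qquad J(f)=\int f\,d\mathbb P_n-\int f\,d\mathbb P_r. \tag{3}
$$
By Kantorovich duality, $W$ is the minimum of $\mathbb E|X'-X|$ over couplings of $X'\sim\mathbb P_n$ and $X\sim\mathbb P_r$ [3]. We call a 1-Lipschitz function $f$ *$\varepsilon$-optimal* if $J(f)\ge W-\varepsilon$. A function is *normalized* if its $\mathbb P_r$-mean is zero.

### 2.2 The projection assumption

Suppose that $\mathbb P_r$ is supported on a weakly compact set $\mathcal M$, and that the nearest point projection $P_{\mathcal M}$ is defined $\mathbb P_n$-almost everywhere. Theorem 2 of [1] states that $d_{\mathcal M}$ maximizes (3) if
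$$
(P_{\mathcal M})_\#\mathbb P_n=\mathbb P_r. \tag{4}
$$
When nearest points are almost surely unique, (4) is also necessary. Indeed, if $d_{\mathcal M}$ is a maximizer, an optimal coupling satisfies $\mathbb E|X'-X|=\mathbb E\,d_{\mathcal M}(X')$, so $X=P_{\mathcal M}(X')$. Removing (4) therefore requires a new description of the critic.

Later analyses of the distance function retain (4) [4, 5]. In particular, Heaton et al. [4] obtain uniqueness for convex $\mathcal M$ by adding a penalty to the loss. Milne, Bilocq and Nachman [6] recover the transport map from a given maximizer when the codimension is at least two, but do not identify the maximizer. Explicit solutions are known in restricted classes, namely spectral regularizers [7] and gauges of star bodies [8]. We know of no earlier low-noise description of the maximizers of (3) without (4).

### 2.3 Related expansions and tools

For score-based models, Li, Shen, Hsieh and He [9] show that the logarithm of the noisy density sees the manifold at leading order and $\rho$ only at the next order. Formula (1) exhibits a similar separation for a function that is defined only implicitly, by an optimization problem.

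For full-dimensional data, Liang [10] expands the quadratic-cost transport denoiser in the noise level, to all orders in dimension one. The factor $\frac12$ in (1) is the one familiar from that work and from half-denoising [11].

Our proofs draw on several known ideas. Coordinates along transport rays were used to expand the Wasserstein-1 distance in [12]. Integration over the fibers of a transport map is basic to transport between unequal dimensions [13]. Stability of potentials through strong concavity of the dual functional appears, for instance, in [14]. The link between Poincaré inequalities and infimal convolutions is from [15].

## 3 Identifying the learned functional

### 3.1 Critics as weighted distance functions

Let $\mathcal M$ be compact. For a continuous function $\phi$ on $\mathcal M$, put
$$
\hat\phi(x)=\min_{y\in\mathcal M}\big(\phi(y)+|x-y|\big).
$$
This function is 1-Lipschitz, $\hat0=d_{\mathcal M}$, and
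$$
\sup_H|\hat\phi-\hat\psi|\le\max_{\mathcal M}|\phi-\psi|. \tag{5}
$$
Lipschitz constants on $\mathcal M$ always refer to the norm of $H$. If $\phi$ is 1-Lipschitz, then $\hat\phi$ is its largest 1-Lipschitz extension. Maximizers of (3) therefore exist, by (5) and the Arzelà–Ascoli theorem.

If $f$ is a maximizer, the inequality $f\le\widehat{f|_{\mathcal M}}$ must be an equality $\mathbb P_n$-almost everywhere. By continuity,
$$
f=\widehat{f|_{\mathcal M}}\quad\text{on }\ \Sigma:=\mathcal M\cup\operatorname{supp}\mathbb P_n. \tag{6}
$$
The loss does not see values outside $\Sigma$, and $\Sigma=H$ for nondegenerate Gaussian noise. It remains to determine $f$ on $\mathcal M$.

### 3.2 The limit of vanishing noise

**Assumption 1 (Piecewise smooth data).** The set $\mathcal M\subset H$ is compact and connected. It contains finitely many disjoint, relatively open sets $\mathcal M_i$ with dense union, each a connected embedded $C^1$ manifold of finite positive dimension. The measure $\mathbb P_r$ is concentrated on their union, and on each $\mathcal M_i$ it has the same null sets as the volume measure.

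This allows, for example, the sparse vectors or the low-rank matrices of norm at most one.

**Assumption 2 (Low noise).** The measure $\mathbb P_n$ is the law of $X_\sigma=X+\sigma\xi_\sigma$, where $X\sim\mathbb P_r$ and $\xi_\sigma\to\xi$ in $L^1$ as $\sigma\to0$. Let $\xi^\top$ and $\xi^\perp$ be the tangential and normal parts of $\xi$ at $X$, and put
$$
a(y)=\mathbb E\big[\,|\xi^\perp|\ \big|\ X=y\big],\qquad b(y)=\mathbb E\big[\xi^\top\ \big|\ X=y\big].
$$
We assume $a>0$ almost everywhere.

The noise may depend on the image and need not be centered. For a 1-Lipschitz function $\phi$ on $\mathcal M$, with tangential gradient $\nabla\phi$, define
$$
\mathcal E(\phi)=\int\Big(\langle b,\nabla\phi\rangle+a\sqrt{1-|\nabla\phi|^2}\Big)\,d\mathbb P_r .
$$
The second term is a weighted form of the area of a spacelike graph in Minkowski space [16].

**Theorem 1.** *Under Assumptions 1 and 2, the following hold as $\sigma\to0$.*

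1. *The functional $\mathcal E$ has a unique normalized maximizer $\phi_*$ among the 1-Lipschitz functions on $\mathcal M$, and $W/\sigma\to\mathcal E(\phi_*)$.*
2. *If $f_\sigma$ is normalized and $o(\sigma)$-optimal, then $f_\sigma\to\phi_*$ uniformly on $\mathcal M$. For exact maximizers, $\sup_\Sigma|f_\sigma-\hat\phi_*|\to0$.*
3. *We have $\hat\phi_*=d_{\mathcal M}$ if and only if*
$$
\int\langle b,\nabla h\rangle\,d\mathbb P_r=0\quad\text{for all Lipschitz functions }h\text{ on }\mathcal M. \tag{7}
$$

*Proof. Upper bound.* Let the $f_\sigma$ be 1-Lipschitz and converge to $\phi$ uniformly on $\mathcal M$ along a sequence $\sigma\to0$. We claim that every integrable random vector $\tau\in T_X\mathcal M$ satisfies
$$
\sigma^{-1}\mathbb E[f_\sigma(X+\sigma\tau)-f_\sigma(X)]\ \to\ \mathbb E\langle\nabla\phi(X),\tau\rangle. \tag{8}
$$
Both sides are 1-Lipschitz in $\tau\in L^1$ and additive over disjointly supported vectors. By density it suffices to treat $\tau=\mathbf 1_B\,dG(G^{-1}(X))v$. Here $G$ is a local parametrization, $v$ is a fixed vector, and $B$ is an event on which $X$ lies in a compact subset of the range of $G$.

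The measure $\mathbb P(B,\ G^{-1}(X)\in\cdot\,)$ has a density $\omega\in L^1$. Also, $G(s)+\sigma\,dG(s)v=G(s+\sigma v)+o(\sigma)$ uniformly on compact sets. The left side of (8) therefore equals
$$
\int\omega_\sigma\,\partial_v(f_\sigma\circ G)+o(1),\qquad \omega_\sigma=\int_0^1\omega(\cdot-t\sigma v)\,dt .
$$
Now $\omega_\sigma\to\omega$ in $L^1$, while the derivatives are locally bounded and converge weakly-$*$ to $\partial_v(\phi\circ G)$. This proves (8).

Since $f_\sigma(X_\sigma)\le f_\sigma(X+\sigma\tau)+\sigma|\xi_\sigma-\tau|$, we obtain, with $p=\nabla\phi(X)$,
$$
\limsup J(f_\sigma)/\sigma\le\mathbb E\big[|\xi-\tau|+\langle p,\tau\rangle\big].
$$
For $0<\theta<1$ choose $\tau=\xi^\top-|\xi^\perp|\,\theta p/\sqrt{1-\theta^2|p|^2}$. The integrand becomes
$$
\langle p,\xi^\top\rangle+|\xi^\perp|\frac{1-\theta|p|^2}{\sqrt{1-\theta^2|p|^2}}\le\langle p,\xi^\top\rangle+|\xi^\perp|\sqrt{1-\theta^2|p|^2}.
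$$
Letting $\theta\to1$ gives $\limsup J(f_\sigma)/\sigma\le\mathcal E(\phi)$.

*Lower bound.* Let $\phi$ have Lipschitz constant $\theta<1$. Fix an outcome for which $X$ lies in some $\mathcal M_i$ and $p=\nabla\phi(X)$ exists. Let $z_\sigma$ attain the minimum defining $\hat\phi(X+\sigma\xi)$. Comparison with the competitor $X$ gives $(1-\theta)|z_\sigma-X|\le2\sigma|\xi|$.

Every sequence $\sigma\to0$ thus has a subsequence along which $(z_\sigma-X)/\sigma$ converges to some $t\in T_X\mathcal M$. Along it,
$$
\frac{\hat\phi(X+\sigma\xi)-\phi(X)}\sigma\to\langle p,t\rangle+|\xi-t|\ge\langle p,\xi^\top\rangle+|\xi^\perp|\sqrt{1-|p|^2},
$$
by Cauchy–Schwarz. The quotient is at least $-|\xi|$, and replacing $\xi$ by $\xi_\sigma$ changes its mean by $o(1)$. Fatou's lemma gives $\liminf W/\sigma\ge\mathcal E(\phi)$. Since $\mathcal E(\theta\phi)\to\mathcal E(\phi)$ as $\theta\to1$ for every 1-Lipschitz $\phi$, we conclude that $\liminf W/\sigma\ge\sup\mathcal E$.

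*Convergence.* Normalized 1-Lipschitz functions form a compact subset of $C(\mathcal M)$. By the two bounds, every limit point of $o(\sigma)$-optimal critics maximizes $\mathcal E$, and $W/\sigma\to\max\mathcal E$.

The map $p\mapsto\sqrt{1-|p|^2}$ is strictly concave and $a>0$, so two maximizers have the same gradient almost everywhere. Their difference is constant on each $\mathcal M_i$. It then takes finitely many values on the connected set $\mathcal M$, and so is constant. Together with (5) and (6), this proves the first two statements.

*The criterion.* If (7) holds, then $\mathcal E(\phi)\le\mathcal E(0)$ for all $\phi$. Conversely, $\mathcal E(th)=\mathcal E(0)+t\int\langle b,\nabla h\rangle\,d\mathbb P_r+O(t^2)$, so maximality of $0$ implies (7). ∎

*Remark 1.* Condition (7) says that the tangential bias of the noise is divergence free with respect to $\mathbb P_r$. In contrast to (4), it holds for every noise with $\mathbb E[\xi\mid X]=0$.

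### 3.3 Expansion to all orders

**Assumption 3 (Smooth data and noise).** We have $H=\mathbb R^d$, and $\mathcal M$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $m\ge1$ and codimension $k\ge1$. The measure $\mathbb P_n$ is the law of $X_\sigma=X+\sigma\xi$. The pair $(X,\xi)$ has a smooth density $q$ on $\mathcal M\times\mathbb R^d$. This density and all its derivatives decay faster than any power of $|\xi|$, uniformly on $\mathcal M$. The density $\rho$ of $X\sim\mathbb P_r$ is positive, and (7) holds.

A basic example is $\xi=A^\dagger e$, with $A$ injective and $e$ an independent standard Gaussian vector. The function $a$ is now smooth and positive, as one sees by writing $a\rho=\int|\xi^\perp|\,q\,d\xi$ in local orthonormal frames. Put
$$
\mathcal B(u,h)=\int a\,\langle\nabla u,\nabla h\rangle\,d\mathbb P_r .
$$
From here on, all statements are for sufficiently small $\sigma$. Constants and thresholds may depend on $\mathcal M$, $q$, the order of expansion and any fixed test function. They never depend on $\sigma$, $\varepsilon$ or $f$.

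**Theorem 2.** *Under Assumption 3 there are normalized functions $u_1,u_2,\ldots\in C^\infty(\mathcal M)$, independent of $\sigma$, with the following property. Put $\phi_N=\sum_{j=1}^N\sigma^ju_j$. For every $N\ge0$, every normalized maximizer $f$ of (3) satisfies*
$$
\sup_\Sigma|f-\hat\phi_N|\le C_N\,\sigma^{N+1}.
$$
*The first coefficient is the normalized solution of the Poisson equation*
$$
\mathcal B(u_1,h)=\tfrac12\,\mathbb E\big\langle\xi,\nabla^2(h\circ P_{\mathcal M})(X)\,\xi\big\rangle\qquad\text{for all }h\in C^\infty(\mathcal M). \tag{9}
$$
*If $q(y,-\xi)=q(y,\xi)$, then $u_j=0$ for all even $j$.*

The proof replaces $P_{\mathcal M}$ by a weighted projection. Let $T_\phi(x)$ be a Borel choice of minimizer in the definition of $\hat\phi(x)$, for instance the lexicographically smallest one. Our first ingredient restores (4) to any order.

**Proposition 1.** *There are normalized smooth functions $u_j$, satisfying (9) and the parity statement of Theorem 2, such that for every $N\ge0$*
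$$
\big\|(T_{\phi_N})_\#\mathbb P_n-\mathbb P_r\big\|_{TV}=O(\sigma^{N+2}).
$$

Our second ingredient says that a critic which grows at almost unit speed along the rays of $T_{\phi_N}$ is close to $\phi_N$ on $\mathcal M$.

**Proposition 2.** *Let $T=T_{\phi_N}$, let $f$ be normalized and 1-Lipschitz, and put $\Theta_f(x)=f(Tx)+|x-Tx|-f(x)\ge0$. Then*
$$
\sigma\,\|f-\phi_N\|_{L^2(\mathbb P_r)}^2\le C_N\,\mathbb E\,\Theta_f(X_\sigma).
$$

Both propositions are proved in Appendix B.

*Proof of Theorem 2.* Fix $L\ge0$. Let $f$ be normalized and $\varepsilon$-optimal, and put $T=T_{\phi_L}$ and $\psi=f|_{\mathcal M}-\phi_L$. For small $\sigma$ the function $\phi_L$ is 1-Lipschitz. Hence $\psi$ is 2-Lipschitz and $|\psi|\le2\operatorname{diam}\mathcal M$. By definition,
$$
\hat\phi_L-f=\Theta_f-\psi\circ T. \tag{10}
$$
On $\mathcal M$ the left side equals $-\psi$. Proposition 1 therefore gives
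$$
J(\hat\phi_L)-J(f)=\mathbb E\,\Theta_f(X_\sigma)-\int\psi\,d(T_\#\mathbb P_n-\mathbb P_r)=\mathbb E\,\Theta_f(X_\sigma)+O(\sigma^{L+2}). \tag{11}
$$
The left side is at most $\varepsilon$. With Proposition 2 we obtain
$$
\mathbb E\,\Theta_f(X_\sigma)+\sigma\|\psi\|_{L^2(\mathbb P_r)}^2\le C\,(\varepsilon+\sigma^{L+2}). \tag{12}
$$

Now take $\varepsilon=0$ and let $s=\max|\psi|$. We have $|\psi|\ge s/2$ on a ball of radius $s/4$ in $\mathcal M$, whose $\mathbb P_r$-mass is at least $cs^m$. Hence
$$
s^{m+2}\le C\|\psi\|_{L^2(\mathbb P_r)}^2\le C\sigma^{L+1}.
$$
Choose $L+1=(m+2)(N+1)$, so that $s\le C\sigma^{N+1}$. Since also $|\phi_L-\phi_N|\le C\sigma^{N+1}$, the estimate holds on $\mathcal M$. It extends to $\Sigma$ by (5) and (6). ∎

### 3.4 White noise

The constant $c_k$ in (1) is the mean length of a standard Gaussian vector in $\mathbb R^k$.

**Theorem 3.** *Let $\mathcal M$ be as in Assumption 3, let $\rho$ be smooth and positive, and let $\mathbb P_n=\mathbb P_r*\mathcal N(0,\sigma^2I)$.*

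1. *Up to an additive constant, every maximizer of (3) satisfies (1) uniformly on $\mathbb R^d$. On a fixed neighborhood of $\mathcal M$,*
$$
f(x)=d_{\mathcal M}(x)-\frac\sigma{2c_k}\log\rho(P_{\mathcal M}x)+O\big(\sigma^3+\sigma^2d_{\mathcal M}(x)\big).
$$
2. *The distance function falls short of the optimum by*
$$
W-J(d_{\mathcal M})=\frac{\sigma^3}{8c_k}\int|\nabla\log\rho|^2\,d\mathbb P_r+O(\sigma^4).
$$
*In particular, if $\rho$ is not constant, then for all small $\sigma$ the function $d_{\mathcal M}$ is not a maximizer and (4) fails.*
3. *For all $m,k\ge1$ there are $\mathcal M$ and $\rho$ for which the remainder in (1) is not $o(\sigma^3)$.*

*Proof.* Assumption 3 holds with $a=c_k$ and $b=0$. The function $h\circ P_{\mathcal M}$ is constant along short normal segments, and geodesics of $\mathcal M$ have normal acceleration. Its Euclidean Laplacian at points of $\mathcal M$ is therefore the Laplace–Beltrami expression $\Delta_{\mathcal M}h$. Equation (9) becomes
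$$
c_k\int_{\mathcal M}\rho\,\langle\nabla u_1,\nabla h\rangle=\frac12\int_{\mathcal M}\rho\,\Delta_{\mathcal M}h=-\frac12\int_{\mathcal M}\rho\,\langle\nabla\log\rho,\nabla h\rangle .
$$
Thus $u_1=-\log\rho/(2c_k)$ up to a constant. As $u_2=0$ and $\Sigma=\mathbb R^d$, Theorem 2 with $N=2$ gives (1). Next,
$$
d_{\mathcal M}(x)+\phi_1(T_{\phi_1}x)\le\hat\phi_1(x)\le d_{\mathcal M}(x)+\phi_1(P_{\mathcal M}x).
$$
Near $\mathcal M$ we have $|T_{\phi_1}x-P_{\mathcal M}x|\le C\sigma d_{\mathcal M}(x)$, by Lemma 3 in Appendix A. This proves the first statement. The other two are proved in Appendix C. ∎

## 4 Stability

A trained network attains the supremum in (3) only approximately. The next result says how much of the expansion survives.

**Theorem 4 (Stability in the training error).** *Under Assumption 3, every normalized $\varepsilon$-optimal critic satisfies, for every $N\ge0$,*
$$
\|f-\phi_N\|_{L^2(\mathbb P_r)}+\|f-\hat\phi_N\|_{L^1(\mathbb P_n)}\le C_N\big(\sqrt{\varepsilon/\sigma}+\sigma^{N+1}\big).
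$$
*The term $\sqrt{\varepsilon/\sigma}$ is sharp: for each $s\ge1$ and $N\ge2s$ there are normalized $O(\sigma^{2s+1})$-optimal critics with $\|f-\phi_N\|_{L^2(\mathbb P_r)}=\sigma^s$.*

For white noise, a training error $o(\sigma^3)$ thus guarantees that $-2c_kf/\sigma$ converges to $\log\rho$ in $L^2(\mathbb P_r)$, up to a constant. An error $O(\sigma^3)$ does not, since $d_{\mathcal M}$ achieves it. Theorem 4 is proved in Appendix C.

## 5 Consequences for Reconstruction

### 5.1 Parameter choice

We train the critic as in Theorem 3 and apply it to a possibly undersampled operator $A:\mathbb R^d\to\mathbb R^n$. For white measurement noise of level $\sigma$, the MAP estimate with respect to the volume of $\mathcal M$ is
$$
x_{\rm MAP}=\operatorname*{argmin}_{z\in\mathcal M}\ |Az-g|^2-2\sigma^2\log\rho(z).
$$

**Corollary 1.** *Let $f$ be a maximizer in the setting of Theorem 3, and let $\lambda=4c_k\sigma$. Suppose that $|Az-Az'|\ge\alpha|z-z'|$ on $\mathcal M$ for some $\alpha>0$, and fix $\beta>0$ with $\beta\|A\|<2c_k$. The following holds for small $\sigma$, uniformly over data $g=Ax^\dagger+\sigma e$ with $x^\dagger\in\mathcal M$ and $|e|\le\beta$. The point $x_{\rm MAP}$ is unique, and every minimizer $x$ of (2) lies in $\mathcal M$ and satisfies*
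$$
|x-x_{\rm MAP}|\le C\sigma^4 .
$$
*With $d_{\mathcal M}$ in place of $f$, the minimizer $x_0$ satisfies $|x_0-x_{\rm MAP}|\ge c\,\sigma^2|\nabla\log\rho(x_0)|$. The constants and the threshold also depend on $A$ and $\beta$.*

*Proof.* Normalize $f$ and put $\phi=f|_{\mathcal M}$, so that $f=\hat\phi$ on $\mathbb R^d$. Let $x$ minimize (2) and let $z=T_\phi x$. Comparison with $x^\dagger$ gives
$$
|Ax-g|^2+\lambda|x-z|\le\sigma^2\beta^2+\lambda\big(\phi(x^\dagger)-\phi(z)\big).
$$
Since $\phi=O(\sigma)$, both $|Ax-g|$ and $|x-z|$ are $O(\sigma)$, and hence so is $|z-x^\dagger|$. Since $\phi=\sigma u_1+O(\sigma^3)$, the right side is then $\sigma^2\beta^2+O(\sigma^3)$.

The point $x$ also minimizes $|A\cdot{}-g|^2+\lambda|\cdot{}-z|$. If $x\ne z$, this forces $\lambda=2|A^*(Ax-g)|\le2\beta\|A\|\sigma+o(\sigma)$, contrary to the choice of $\beta$. So $x\in\mathcal M$, and $x$ minimizes $F=|A\cdot{}-g|^2+\lambda\phi$ over $\mathcal M$.

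Define $F_N$ in the same way with $\phi_N$ in place of $\phi$. Up to a constant, $F_1$ is the MAP functional. All minimizers of $F_N$ lie within $O(\sigma)$ of $x^\dagger$, by the same comparison. In normal coordinates at $x^\dagger$, on a ball of radius $O(\sigma)$, the Hessian of $F_N$ is the form $t\mapsto2|At|^2$ on $T_{x^\dagger}\mathcal M$, up to $O(\sigma)$. It is therefore bounded and at least $\alpha^2I$, so $F_N$ has a unique minimizer $x_N$.

The bound $|\nabla(F_6-F_1)|=O(\sigma^4)$ now gives $|x_6-x_1|=O(\sigma^4)$. The bound $|F-F_6|=O(\sigma^8)$ from Theorem 2 gives $|x-x_6|^2=O(\sigma^8)$. For $d_{\mathcal M}$, the first part of the proof shows that the reconstruction is the minimizer $x_0$ of $F_0$. The last claim follows from $\nabla F_1(x_0)=-2\sigma^2\nabla\log\rho(x_0)$ and the upper bound on the Hessian. ∎

*Remark 2.* For denoising, the parameter rule of [1] gives $\lambda=2c_d\sigma$. On $\mathcal M$, the functional (2) is then the MAP functional for the prior $\rho^{c_d/(2c_k)}$, up to a constant and $O(\sigma^4)$. When $m\ll d$, this exponent is close to $\frac12$.

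### 5.2 Regularized pseudo-inverses

Suppose that Assumption 1 holds in $\mathbb R^d$ with all $\dim\mathcal M_i<d$. Let $A$ be injective and let $e$ be an independent standard Gaussian vector. Generate $\mathbb P_n$ by applying the Tikhonov inverse $(A^*A+\delta I)^{-1}A^*$ to $AX+\sigma e$, where $\delta=\kappa\sigma$ and $\kappa>0$. Assumption 2 then holds with
$$
\xi=-\kappa(A^*A)^{-1}X+A^\dagger e,\qquad b=-\tfrac\kappa2\nabla h,\qquad h(y)=\langle y,(A^*A)^{-1}y\rangle .
$$
Testing (7) with this $h$ shows that the critics converge to $d_{\mathcal M}$ if and only if $\mathcal M$ lies in one of the ellipsoids $\{h=\text{const}\}$. If instead $\delta=o(\sigma)$, then $b=0$ and they always converge to $d_{\mathcal M}$.

## 6 Conclusion

At low noise, the projection assumption can be replaced by the divergence condition (7), which is necessary and sufficient for the distance function to be the limit of the optimal critics. For smooth data and noise, the critics then have a full expansion around this limit. For white noise the first correction is a multiple of the negative log-density. An accurately trained adversarial regularizer therefore encodes the prior distribution as well as its support.

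## 7 Extensions

Three questions are left open.

- *Singular manifolds.* Theorem 1 allows boundaries and intersections. Higher-order terms there would require an analysis of boundary layers.
- *High dimension.* We do not track how the constants and the admissible noise levels depend on $d$.
- *Gradient penalties.* Like the theorem of [1], our results concern the exact Lipschitz constraint. Implementations usually replace it by a penalty.

## Appendix

Assumption 3 holds throughout. We write $O(\sigma^\infty)$ for a term that is $O(\sigma^j)$ for every $j$. The projections onto $T_y\mathcal M$ and $N_y\mathcal M$ are $\Pi_y$ and $\Pi_y^\perp$, and $S_w$ is the shape operator of a normal vector $w$. Compactness gives $|\Pi_y^\perp(z-y)|\le C|z-y|^2$ for $y,z\in\mathcal M$.

### A Weighted Projections

For a smooth function $\phi$ with $|\nabla\phi|<1$, define
$$
V_\phi=\frac{\nabla\phi}{\sqrt{1-|\nabla\phi|^2}},\qquad \Phi_\phi(y,w)=y+w+|w|\,V_\phi(y),\qquad w\in N_y\mathcal M .
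$$

**Lemma 1 (Ray coordinates).** *There are $\eta,r,C_1>0$, depending only on $\mathcal M$, such that every smooth $\phi$ with $\|\phi\|_{C^2}\le\eta$ is $\frac14$-Lipschitz and has the following properties.*

*(a) If $x=\Phi_\phi(y,w)$ with $0<|w|<r$, then for all $z\in\mathcal M\setminus\{y\}$,*
$$
0<\phi(z)+|x-z|-\phi(y)-|x-y|\le C_1\frac{|z-y|^2}{|w|}. \tag{13}
$$
*In particular $T_\phi x=y$.*

*(b) The map $\Phi_\phi$ is a diffeomorphism from $\{0<|w|<r\}$ onto an open set. Its Jacobian with respect to $dw\,dy$ is $\det D$, where*
$$
D=I+\big(|w|\,dV_\phi-S_w\big)\Pi_y+V_\phi\otimes\frac w{|w|},\qquad\|D-I\|\le C\big(|w|+\|\phi\|_{C^2}\big)\le\tfrac12 .
$$

*(c) If $x=y'+\zeta\notin\mathcal M$ with $y'\in\mathcal M$ and $|\zeta|<r/2$, then $x=\Phi_\phi(y,w)$ with*
$$
|y-y'|\le3|\zeta|,\qquad0<|w|\le2|\zeta|,\qquad w=\Pi_{y'}^\perp\zeta+O(|\zeta|^2).
$$

*Proof.* The function $\phi$ has an extension to $\mathbb R^d$ with comparable $C^2$ norm, so it is $\frac14$-Lipschitz for small $\eta$. Then $|V_\phi|\le\frac12$.

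(a) Put $\ell=|x-y|\in[|w|,2|w|]$, $\nu=(x-y)/\ell$ and $\zeta=z-y$. By construction $\Pi_y\nu=\nabla\phi(y)$. Taylor's formula and the bound on $\Pi_y^\perp\zeta$ give
$$
|\phi(z)-\phi(y)-\langle\nu,\zeta\rangle|\le K|\zeta|^2,
$$
where $K$ depends only on $\mathcal M$. Take $r\le1/(32K)$. The middle expression in (13) differs by at most $K|\zeta|^2$ from $\ell_1-\ell_2$, where $\ell_1=|\ell\nu-\zeta|$ and $\ell_2=\ell-\langle\nu,\zeta\rangle$. Concavity of the square root gives $\ell_1-\ell_2\le|\zeta|^2/(2\ell)$, which proves the upper bound.

If $|\zeta|>4\ell$, the middle expression is at least $\frac34|\zeta|-2\ell>0$. If $0<|\zeta|\le4\ell$, then $K|\zeta|\le\frac14$, so $|\langle\nu,\zeta\rangle|\le\frac12|\zeta|$. Hence $\ell_1^2-\ell_2^2\ge\frac34|\zeta|^2$ and $0<\ell_1+\ell_2\le10\ell\le20r$. It follows that $\ell_1-\ell_2\ge3|\zeta|^2/(80r)>K|\zeta|^2$.

(b) By (a), the point $x$ determines $y$, and then $w=\Pi_y^\perp(x-y)$. So $\Phi_\phi$ is injective. Along a curve in the normal bundle we have $\Pi_y\dot w=-S_w\dot y$, so the derivative of $\Phi_\phi$ is $D(\dot y+\Pi_y^\perp\dot w)$. Decreasing $r$ and $\eta$ ensures $\|D-I\|\le\frac12$.

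(c) Let $y=T_\phi x$. Comparison with $y'$ gives
$$
|y-y'|-|\zeta|\le|x-y|\le|\zeta|+\tfrac14|y-y'| .
$$
Thus $|y-y'|\le3|\zeta|$ and $|x-y|\le2|\zeta|$. The first-order condition at $y$ reads $\Pi_y(x-y)=|x-y|\nabla\phi(y)$. For $w=\Pi_y^\perp(x-y)$ it gives $w\neq0$ and $x=\Phi_\phi(y,w)$. Finally, $w=\Pi_y^\perp(y'-y)+\Pi_y^\perp\zeta=\Pi_{y'}^\perp\zeta+O(|\zeta|^2)$. ∎

We decrease $r$ so that $P_{\mathcal M}$ is smooth on $\{d_{\mathcal M}<r\}$ and $\mathcal M$ has graph parametrizations
$$
G_y(t)=y+t+\Gamma_y(t),\qquad t\in T_y\mathcal M,\quad|t|<r,
$$
whose ranges contain $\mathcal M\cap B(y,r)$. Here $\Gamma_y(t)\in N_y\mathcal M$ is smooth in $(y,t)$, is $O(|t|^2)$, and satisfies $|\Gamma_y(t)|\le|t|/2$. Let $j_y(t)$ be the volume element of $G_y$.

**Lemma 2 (The projected density).** *Let $\phi=\sum_{j=1}^N\sigma^jv_j$ with fixed smooth functions $v_j$.*

*(a) There is a smooth function $R$ on $(-\sigma_0,\sigma_0)\times\mathcal M$ such that*
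$$
\|(T_\phi)_\#\mathbb P_n-R(\sigma,y)\,dy\|_{TV}=O(\sigma^\infty)\quad\text{as }\sigma\downarrow0 .
$$

*(b) If $q$ is even in $\xi$ and $\phi$ is odd in $\sigma$, then $R$ is even in $\sigma$.*

*(c) There is $c_0>0$ with the following property. Let $E$ be the event that $X_\sigma=\Phi_\phi(y,w)$ with $c_0\sigma\le|w|<r$. Then $\mathbb E[\mathbf 1_E\,F(T_\phi X_\sigma)]\ge\frac12\int F\,d\mathbb P_r$ for all Borel $F\ge0$.*

*Proof.* (a) Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $B(0,r/4)$ and is supported in $B(0,r/2)$. Define a random weight by $\omega=\chi(t+w)$ if $X_\sigma=\Phi_\phi(y,w)$ and $X=G_y(t)$ with $0<|w|<r$ and $|t|<r$. Otherwise put $\omega=0$.

Almost surely $X_\sigma\notin\mathcal M$. By Lemma 1(c) we then have $\omega=1$ whenever $\sigma|\xi|<r/20$. Thus $\mathbb E(1-\omega)=O(\sigma^\infty)$.

The pair $(X,X_\sigma)$ has density $\sigma^{-d}q(y',(x-y')/\sigma)$. Substitute $x=\Phi_\phi(y,\sigma n)$ and $y'=G_y(\sigma s)$. The $\omega$-weighted law of $(y,s,n)$ has the density
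$$
\begin{aligned}
\mathcal K(\sigma,y,s,n)={}&\chi\big(\sigma(s+n)\big)\;q\Big(G_y(\sigma s),\ n-s+|n|V_\phi(y)-\frac{\Gamma_y(\sigma s)}\sigma\Big)\,j_y(\sigma s)\\
&\times\det\Big(I+\sigma\big(|n|\,dV_\phi-S_n\big)\Pi_y+V_\phi\otimes\frac n{|n|}\Big).
\end{aligned} \tag{14}
$$
Put $R=\iint\mathcal K\,ds\,dn$. It remains to prove that $R$ is smooth.

Express $s$ and $n\ne0$ in local orthonormal tangent and normal frames, and hold their coordinates fixed. Then $|n|$ is constant. Moreover $\Gamma_y(\sigma s)/\sigma=\int_0^1d\Gamma_y(\mu\sigma s)s\,d\mu$. So $\mathcal K$ is smooth in $(\sigma,y)$, also for zero and small negative $\sigma$. Each of its derivatives is bounded by a polynomial in $|s|+|n|$ times a finite sum of absolute values of derivatives of $q$, evaluated as in (14).

The vectors $|n|V_\phi$ and $\Gamma_y(\sigma s)/\sigma$ are orthogonal, with lengths at most $|n|/2$ and $|s|/2$. The second argument of $q$ therefore has length at least $\frac12(|s|^2+|n|^2)^{1/2}$. All derivatives of $\mathcal K$ thus decay rapidly in $(s,n)$, uniformly in $(\sigma,y)$, and we may differentiate under the integral.

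(b) In this case $V_\phi$ is odd in $\sigma$, and (14) gives $\mathcal K(-\sigma,y,-s,-n)=\mathcal K(\sigma,y,s,n)$.

(c) As $\sigma\to0$, the integral of $\mathcal K$ over $\{|n|\ge c_0\}$ converges uniformly in $y$ to
$$
\iint_{|n|\ge c_0}q(y,n-s)\,ds\,dn\ge\rho(y)-Cc_0^k .
$$
For small $c_0$, and then small $\sigma$, the integral is at least $\rho(y)/2$. Since $\omega\le1$, the claim follows. ∎

**Lemma 3 (Linear response).** *Fix $h\in C^\infty(\mathcal M)$ and $\Lambda>0$. Uniformly over smooth $\phi,v$ with $C^2$ norms at most $\Lambda\sigma$,*
$$
\mathbb E\,h(T_{\phi+v}X_\sigma)-\mathbb E\,h(T_\phi X_\sigma)=-\sigma\mathcal B(v,h)+O(\sigma^2\|v\|_{C^2})+O(\sigma^\infty).
$$
*Moreover, $|T_{\phi+v}x-T_\phi x|\le C\|v\|_{C^2}\,d_{\mathcal M}(x)$ whenever $d_{\mathcal M}(x)<r/2$.*

*Proof.* Both maps fix $\mathcal M$, so let $0<d_{\mathcal M}(x)<r/2$. For $\mu\in[0,1]$ write $x=\Phi_{\phi+\mu v}(y,w)$. By Lemma 1 and the implicit function theorem, $(y,w)$ is smooth in $\mu$, and
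$$
\dot y=-|w|\,\Pi_yD^{-1}(\partial_\mu V_{\phi+\mu v})(y)=-|w|\Big(\nabla v(y)+O\big((\sigma+|w|)\|v\|_{C^2}\big)\Big).
$$
Since $|w|\le2d_{\mathcal M}(x)$, this gives the pointwise bound.

Now take $x=X_\sigma$ on the event $\sigma|\xi|<r/2$. Lemma 1(c) gives $|y-X|+|w|\le5\sigma|\xi|$ and $|w|=\sigma|\xi^\perp|+O(\sigma^2|\xi|^2)$. Hence
$$
\frac d{d\mu}h(y)=-\sigma|\xi^\perp|\,\langle\nabla v,\nabla h\rangle(X)+O\big(\sigma^2(1+|\xi|^2)\|v\|_{C^2}\big).
$$
Integrate in $\mu$ and take expectations. The complementary event contributes $O(\sigma^\infty)$. ∎

### B Construction and Coercivity

*Proof of Proposition 1.* Let $R_N$ be the function that Lemma 2 associates with $\phi_N$. We choose the $u_j$ inductively so that, uniformly on $\mathcal M$,
$$
R_N(\sigma,\cdot)=\rho+\sigma^{N+2}\gamma_N+O(\sigma^{N+3}),\qquad\gamma_N\in C^\infty(\mathcal M). \tag{15}
$$
This implies the total variation bound. Since $R_N$ is smooth, it has a uniform Taylor expansion in $\sigma$ with smooth coefficients. These can be identified by testing against fixed smooth functions $h$.

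For $N=0$ we have $T_0=P_{\mathcal M}$ near $\mathcal M$. Expand $h\circ P_{\mathcal M}$ at $X$. The linear term has mean zero by (7), so
$$
\mathbb E\,h(T_0X_\sigma)=\mathbb E\,h(X)+\frac{\sigma^2}2\,\mathbb E\big\langle\xi,\nabla^2(h\circ P_{\mathcal M})(X)\xi\big\rangle+O(\sigma^3). \tag{16}
$$
This proves (15) for $N=0$ and identifies $\int_{\mathcal M}h\gamma_0$ with the right side of (9).

Suppose that (15) holds for $N$. The total mass of $R_N$ is $1+O(\sigma^\infty)$, so $\int_{\mathcal M}\gamma_N=0$. The manifold is closed and connected, and $a\rho$ is smooth and positive. By the Fredholm alternative and elliptic regularity, the equation
$$
-\operatorname{div}(a\rho\nabla u_{N+1})=\gamma_N
$$
has a unique normalized solution, which is smooth. Equivalently, $\mathcal B(u_{N+1},h)=\int_{\mathcal M}h\gamma_N$ for all smooth $h$. For $N=0$ this is (9). Lemma 3 with $v=\sigma^{N+1}u_{N+1}$ gives
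$$
\int_{\mathcal M}hR_{N+1}=\int_{\mathcal M}hR_N-\sigma^{N+2}\mathcal B(u_{N+1},h)+O(\sigma^{N+3})=\int_{\mathcal M}h\rho+O(\sigma^{N+3}).
$$
So (15) holds for $N+1$.

Finally, let $q$ be even in $\xi$. Let $N$ be odd, and suppose that $u_j=0$ for all even $j<N$. Then $R_N$ is even in $\sigma$ by Lemma 2(b). Hence $\gamma_N=0$ and $u_{N+1}=0$. ∎

*Proof of Proposition 2.* The function $\psi=f|_{\mathcal M}-\phi_N$ is normalized and 2-Lipschitz. Put $t=c_0\sigma/(2C_1)$ and
$$
Q(y)=\min_{z\in\mathcal M}\Big(\psi(z)+\frac{|y-z|^2}t\Big).
$$
This function is Lipschitz, and $0\le\psi-Q\le\max_s(2s-s^2/t)=t$. If $z_y$ attains the minimum, then $|\nabla Q(y)|\le2|y-z_y|/t$ wherever the gradient exists. We set $\nabla Q=0$ elsewhere.

On the event $E$ of Lemma 2(c), write $x=X_\sigma$ and $y=Tx$. For every $z\in\mathcal M$ we have $f(x)\le f(z)+|x-z|$, so (13) gives
$$
\Theta_f(x)\ge\psi(y)-\psi(z)-\frac{|y-z|^2}{2t}.
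$$
Choosing $z=z_y$ yields
$$
\Theta_f(x)\ge\psi(y)-Q(y)+\frac{|y-z_y|^2}{2t}\ge\psi(y)-Q(y)+\frac t8|\nabla Q(y)|^2 .
$$
By Lemma 2(c),
$$
\int\Big(\psi-Q+\frac t8|\nabla Q|^2\Big)\,d\mathbb P_r\le2\,\mathbb E\,\Theta_f(X_\sigma).
$$
The measure $\mathbb P_r$ satisfies a Poincaré inequality, since $\mathcal M$ is closed and connected and $\rho$ is bounded above and below. For $t\le1$ we conclude that
$$
\|\psi\|_{L^2(\mathbb P_r)}^2\le2\operatorname{Var}Q+2\int(\psi-Q)^2\,d\mathbb P_r\le C\int|\nabla Q|^2\,d\mathbb P_r+2t\int(\psi-Q)\,d\mathbb P_r\le\frac Ct\,\mathbb E\,\Theta_f(X_\sigma).
$$
Since $t$ is a fixed multiple of $\sigma$, this is the claim. ∎

### C Stability and Sharpness

We use two facts. First, applying (11) to a maximizer gives
$$
0\le W-J(\hat\phi_N)\le C\sigma^{N+2}. \tag{17}
$$
Second, let $\phi$ and $\phi+v$ be 1-Lipschitz on $\mathcal M$. The function $\mu\mapsto J(\widehat{\phi+\mu v})$ is concave and Lipschitz on $[0,1]$. It has the supergradient $\mathbb E\,v(T_{\phi+\mu v}X_\sigma)-\mathbb E\,v(X)$ at $\mu$. Therefore
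$$
J(\widehat{\phi+v})-J(\hat\phi)=\int_0^1\big(\mathbb E\,v(T_{\phi+\mu v}X_\sigma)-\mathbb E\,v(X)\big)\,d\mu. \tag{18}
$$

*Proof of Theorem 3, statement 2.* By (9), (16) and Lemma 3, every fixed smooth $h$ satisfies
$$
\mathbb E\,h(T_{\mu\phi_1}X_\sigma)-\mathbb E\,h(X)=(1-\mu)\sigma^2\mathcal B(u_1,h)+O(\sigma^3),
$$
uniformly in $\mu\in[0,1]$. Take $h=u_1$ and apply (18) with $\phi=0$ and $v=\phi_1$. Since $\phi_1=\phi_2$, estimate (17) gives
$$
W-J(d_{\mathcal M})=\tfrac12\sigma^3\mathcal B(u_1,u_1)+O(\sigma^4).
$$
It remains to insert $a=c_k$ and $\nabla u_1=-\nabla\log\rho/(2c_k)$. ∎

*Proof of Theorem 3, statement 3.* Choose $\mathcal M$ to contain a small open piece $U$ of $\mathbb R^m\times\{0\}$, and choose $\rho$ proportional to $e^{y_1}$ on $U$. There we have $V_{\phi_1}=-\kappa e_1$, where
$$
\kappa=\frac\sigma{2c_k}\Big(1-\frac{\sigma^2}{4c_k^2}\Big)^{-1/2}=\frac\sigma{2c_k}+\frac{\sigma^3}{16c_k^3}+O(\sigma^5).
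$$
Fix $y\in U$. The determinant in (14) equals one, and $\Gamma_y=0$ and $j_y=1$ near the origin. Let $Z$ be a standard Gaussian vector in $\mathbb R^k$. Integrating (14) gives
$$
R_1(\sigma,y)=\rho(y)\,e^{\sigma^2/2}\,\mathbb E\,e^{-\sigma\kappa|Z|}+O(\sigma^\infty).
$$
The variable $|Z|$ has mean $c_k$ and variance $k-c_k^2$. Hence
$$
\log\frac{R_1(\sigma,y)}{\rho(y)}=\frac{\sigma^2}2-\sigma\kappa c_k+\frac{\sigma^2\kappa^2}2(k-c_k^2)+O(\sigma^6)=\frac{2(k-c_k^2)-1}{16c_k^2}\,\sigma^4+O(\sigma^6).
$$
The coefficient is nonzero, because $c_k^2$ is a nonzero rational multiple of $\pi$ or of $1/\pi$. Since $R_2=R_1$, we get $\gamma_2\ne0$, so $u_3$ is not constant. By Theorem 2, $f-\sigma u_1=\sigma^3u_3+O(\sigma^5)$ on $\mathcal M$. No additive constant makes this $o(\sigma^3)$. ∎

*Proof of Theorem 4.* Every critic satisfies $J(f)\ge-W$, so we may assume $\varepsilon\le2W\le C\sigma$. Then $\varepsilon\le C\sqrt{\varepsilon/\sigma}$. Take $L=2N+1$ in (12), with $\psi=f|_{\mathcal M}-\phi_L$. This gives
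$$
\|\psi\|_{L^2(\mathbb P_r)}+\mathbb E\,\Theta_f(X_\sigma)\le C\big(\sqrt{\varepsilon/\sigma}+\sigma^{N+1}\big).
$$
By (10) and Proposition 1,
$$
\|f-\hat\phi_L\|_{L^1(\mathbb P_n)}\le\mathbb E\,\Theta_f(X_\sigma)+\|\psi\|_{L^1(\mathbb P_r)}+C\sigma^{L+2}.
$$
Replacing $\phi_L$ by $\phi_N$ costs $O(\sigma^{N+1})$ in both norms, by (5). This proves the estimate.

For sharpness, fix a normalized smooth $h$ with $\|h\|_{L^2(\mathbb P_r)}=1$, and put $f=\widehat{\phi_N+\sigma^sh}$. By Proposition 1 and Lemma 3, the integrand of (18) with $\phi=\phi_N$ and $v=\sigma^sh$ is $\sigma^s\,O(\sigma^{N+2}+\sigma^{s+1})$. Together with (17) and $N\ge2s$, this gives $W-J(f)=O(\sigma^{2s+1})$, while $\|f-\phi_N\|_{L^2(\mathbb P_r)}=\sigma^s$. ∎
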